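# Network Maximal Correlation on Dense Graphs: An Optimal Approximation Scheme for Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Maximal Correlation (NMC) assigns one nonlinear transformation to each of $n$ random variables so as to maximize the sum of correlations over the edges of a graph. On large dense graphs, known algorithms stop at a local solution, lose a constant factor, or take time exponential in $n$ or in the alphabet size $K$. We approximate the global optimum to within $\epsilon$ per edge in time $2^{O(n/(d\epsilon^2))}\mathrm{poly}(n,K)$, where $d$ is the average degree. The exponent does not depend on the alphabets, and it is optimal under the Gap Exponential Time Hypothesis. The algorithm applies to Hotelling's maximum correlation problem with blocks of any dimension. We also show that the NMC of a dense graph is approximated by that of $\mathrm{poly}(1/\epsilon)\log K$ random nodes, and that the logarithm is necessary. This yields a distributed algorithm in which each node computes $O(\epsilon^{-3})$ conditional expectations. On a table of $m$ samples, it takes time $O(nm/\epsilon^3)$ plus a term that is nearly linear in $m$ and independent of $n$.

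## 1 Introduction

Studies in genomics, economics and the social sciences record hundreds of variables at once, and the relations among them are often nonlinear. For two variables, the measure of Hirschfeld, Gebelein and Rényi [1] gives both the strength of such a relation and transformations that exhibit it. Call a real function of a random variable *admissible* if it has mean zero and variance one.

**Definition 1 (Maximal Correlation).** $\rho(X_1,X_2)$ is the supremum of $\mathbb E[\phi_1(X_1)\phi_2(X_2)]$ over admissible $\phi_1,\phi_2$.

Maximal correlation is a singular value, so the Alternating Conditional Expectation (ACE) algorithm of Breiman and Friedman [2] finds its global optimum however large the alphabets are. Feizi, Makhdoumi, Duffy, Kellis and Médard [3] extended the measure to networks.

**Definition 2 (Network Maximal Correlation [3]).** For a simple graph $G=(V,E)$ on $V=\{1,\dots,n\}$,
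$$\rho_G=\sup_{\phi_1,\dots,\phi_n\ \text{admissible}}\ \sum_{\{i,j\}\in E}\mathbb E[\phi_i(X_i)\phi_j(X_j)].\tag{1}$$

A stated aim of [3] is to compute (1) on large dense graphs, and its data application uses the complete graph on 500 genes. Its guarantees do not cover this case. Its network ACE algorithm is a local method, and its partitioning scheme is analyzed for graphs of polynomial growth, which have bounded degree. We ask whether the global optimum on a dense network can be approximated in time polynomial in both $n$ and the alphabet size $K$.

As shown in [3], NMC is an instance of the Maximum Correlation Problem (MCP), the maximization of a quadratic form over a product of spheres. This problem goes back to Hotelling [4] and Horst [5], and Chu and Watterson [6] analyzed its local methods. Three kinds of global guarantee are available.

- Rupnik et al. [7] proved NP-hardness and a $2/\pi$ bound for the semidefinite relaxation. On the complete graph, this approximates $n+2\rho_G$ within a constant factor.
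- The algebraic methods of Barvinok [8] and of Grigoriev and Pasechnik [9] are polynomial in $K$, with an exponent that grows with $n$.
- Dense constraint satisfaction problems have approximation schemes [10]–[14], as do problems on graphs of low threshold rank [15]. Applying them to NMC requires a net of each sphere, which has size exponential in $K$.

Recently, Gay et al. [16] showed that a symmetric tensor relaxation of pure-state consistency has an error independent of the dimension. In that problem, one unit vector must meet bounded quadratic constraints up to a tolerance. When (1) is written in terms of one unit vector, each variance constraint has size $1/n$, so a constant tolerance does not enforce it. To our knowledge, no approximation scheme for NMC polynomial in both $n$ and $K$ was known, even on the complete graph.

In Section 3, we give such a scheme. On a graph of average degree $d$, it attains $\rho_G-\epsilon|E|$ in time $2^{O(n/(d\epsilon^2))}\mathrm{poly}(n,K)$. On dense graphs the exponent is $O(1/\epsilon^2)$, the same as in the scheme of Mathieu and Schudy [14] for Max-Cut. The main step is a rounding procedure that respects all $n$ variance constraints and whose loss depends on neither $n$ nor $K$ after normalization. We then show that it suffices to solve a random subnetwork of $\mathrm{poly}(1/\epsilon)\log K$ nodes. All other nodes can compute their transformations in parallel from one broadcast.

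In Section 4, we show that the exponent $n/(d\epsilon^2)$ is optimal under Gap-ETH, and that the factor $\log K$ in the subnetwork size cannot be removed. We also transfer the guarantees from samples to the population. The proofs are collected in Section 5.

## 2 Network Maximal Correlation

### 2.1 Review of the Matrix Formulation

Each $X_i$ takes between $2$ and $K$ values, all with positive probability, and $p_i$ denotes its marginal. We assume $E\neq\emptyset$ and put $d=2|E|/n$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The Frobenius norm is $\|\cdot\|_F$.

Following [3], represent $\phi_i$ by the vector $a_i$ with entries $\sqrt{p_i(x)}\,\phi_i(x)$. For all $i,j$, including $i=j$, define
$$Q_{ij}(x,x')=\frac{\mathbb P[X_i=x,\,X_j=x']}{\sqrt{p_i(x)p_j(x')}},\qquad S_{ij}=Q_{ij}-\sqrt{p_i}\sqrt{p_j}^{\,T}.$$
Then $\|a_i\|^2=\mathbb E\phi_i^2$ and $a_i^TS_{ij}a_j=\mathrm{Cov}(\phi_i,\phi_j)$, so $\|S_{ij}\|=\rho(X_i,X_j)\le1$. The *NMC matrix* $C$ has blocks $C_{ij}=S_{ij}$ when $\{i,j\}\in E$, and zero blocks otherwise.

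**Lemma 1.** *We have $2\rho_G=\max\{a^TCa:\ \|a_i\|\le1\text{ for all }i\}$. Any such $a$ can be converted into admissible functions with objective at least $\frac12a^TCa$. If the nodes work independently, they can attain this value in expectation.*

*Proof.* Write $\phi_i-\mathbb E\phi_i=\sigma_i\psi_i$ with $\psi_i$ admissible and $0\le\sigma_i\le1$. Node $i$ outputs $s_i\psi_i$, where the $s_i$ are independent signs with means $\sigma_i$. The expected objective is $\frac12a^TCa$. It is affine in each $\sigma_i$, so the signs can also be fixed one at a time without decreasing it. ∎

### 2.2 Model of Computation

The input consists of the pairwise distributions. We count arithmetic operations, and we treat square roots and eigendecompositions as exact polynomial-time primitives.

The product $S_{ij}a_j$ represents $\mathbb E[\phi_j\mid X_i]-\mathbb E\phi_j$. We call this product one *conditional expectation*. For the empirical distribution of $m$ samples it costs $O(m)$ operations, and $S_{ij}$ need not be formed.

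## 3 NMC for Arbitrary Finite Alphabets

### 3.1 An Approximation Scheme for the Maximum Correlation Problem

Let $C$ now be any symmetric $N\times N$ matrix divided into $n\times n$ blocks. Let $\pi$ be a probability vector on the blocks, and define
$$\mathrm{opt}=\max\{x^TCx:\ \|x_i\|^2\le\pi_i,\ 1\le i\le n\}.\tag{2}$$

**Theorem 1.** *Let $\Lambda\ge\big(\sum_{i,j}\|C_{ij}\|^2\big)^{1/2}$ and $0<\epsilon\le1$ be given. A deterministic algorithm finds a feasible point of (2) with*
$$x^TCx\ge\mathrm{opt}-\epsilon\Lambda$$
*in time $2^{O(1/\epsilon^2)}\mathrm{poly}(N)$.*

*A randomized version always returns a feasible point and meets this bound with probability at least $1-\zeta$. It uses $M=2^{O(1/\epsilon^2)}\mathrm{poly}(n)\log(2N/\zeta)$ products of $C$ with a vector, and $O(MN)$ other operations.*

*Proof.* See Section 5.3.

For blocks of dimension one, this error has the same form as that of Frieze and Kannan [11]. The point of Theorem 1 is that each block enters $\Lambda$ only through its operator norm. For NMC, that norm is a pairwise maximal correlation and is at most one for every alphabet.

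**Theorem 2.** *For $0<\epsilon\le1$, admissible transformations with objective at least $\rho_G-\epsilon|E|$ can be found deterministically in time*
$$2^{O(n/(d\epsilon^2))}\,\mathrm{poly}(n,K).$$
*The ratio $n/d$ may be replaced by $R=\sum_{|\lambda|>\epsilon/3}\lambda^2$. This sum runs over the eigenvalues of the normalized adjacency matrix of $G$, after isolated nodes are removed.*

*Proof.* See Section 5.4.

For fixed $\epsilon$, the running time is polynomial whenever $d=\Omega(n/\log n)$. The second statement also covers sparse graphs of low threshold rank, such as stars and sufficiently good expanders.

The algorithm has two stages. We describe them for $\Lambda=1$, in which case $\|C\|\le1$ by the Cauchy–Schwarz inequality.

### 3.2 Finding a Mixture with Small Covariance

Fix a target $\theta\in[0,1]$, and let $g=(g_0,\dots,g_n)$ be given by
$$g_0(x)=\theta-x^TCx,\qquad g_i(x)=\|x_i\|^2-\pi_i.$$
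The first stage seeks a distribution that satisfies $g\le0$ approximately on average and has small variance in every direction.

Reducing covariance by conditioning is the idea behind global correlation rounding [15] and Eldan's measure decompositions [17]. Barak, Kothari and Steurer [18] fix a vector within a subspace at a cost governed by the dimension of that subspace. We implement these ideas by branching on dual certificates, which are produced by online gradient ascent [19].

For $\delta,\eta\in(0,1]$, put
$$\kappa=3\delta/\eta,\qquad H=9+3\kappa,\qquad T=\lceil2H^2/\delta^2\rceil,$$
$$\mathcal D=\Big\{(Y,y):\ Y\succeq0,\ \operatorname{tr}Y\le1,\ y\in\mathbb R_{\ge0}^{n+1},\ \sum_k y_k\le1\Big\}.$$

**Algorithm 1: Search$(z,b)$.** The first call has center $z=0$ and budget $b=\lfloor4/(3\delta)\rfloor$.

1. If $\|z\|>2$, return. Otherwise set $(Y,y)=(0,0)$.
2. For $t=1,\dots,T$:
   - Find a point $x^{(t)}$ of the unit ball that minimizes $f(x)=(x-z)^TY(x-z)+\kappa\langle y,g(x)\rangle$ over that ball to within $\delta$.
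   - If $f(x^{(t)})>2\delta$, go to Step 4.
   - Put $\Gamma_t=\big((x^{(t)}-z)(x^{(t)}-z)^T,\ \kappa g(x^{(t)})\big)$. Replace $(Y,y)$ by the Euclidean projection of $(Y,y)+\delta H^{-2}\Gamma_t$ onto $\mathcal D$.
3. Stop the entire search and output the uniform distribution on $x^{(1)},\dots,x^{(T)}$.
4. Let $e_1,e_2,\dots$ be orthonormal eigenvectors of $Y$, in order of decreasing eigenvalue. For every $1\le k\le\min(b,\operatorname{rank}Y)$ and every $u\in\mathbb Z^k$ with $\|u\|_1\le3k/2$, call Search$\big(z+\sqrt\delta\sum_{l\le k}u_le_l,\ b-k\big)$.

**Proposition 1.** *Algorithm 1 makes at most $18^{4/(3\delta)}$ calls. If $\theta\le\mathrm{opt}$, it outputs a distribution on the unit ball with*
$$\mathrm{Cov}(x)\preceq3\delta I,\qquad \mathbb E\,g_k(x)\le\eta\quad(0\le k\le n).$$

*Proof.* See Section 5.1.

The number of calls does not depend on $\eta$. We can therefore take $\eta$ much smaller than $1/n$ at polynomial cost.

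### 3.3 Rounding the Mixture

Let $\mu$ and $\Sigma$ be the mean and covariance of the mixture. The mean alone may be useless, since with large blocks the whole objective can come from $\langle C,\Sigma\rangle$. A Gaussian sample may violate the constraints, since $\delta$ is far larger than $1/n$.

We instead start at $\mu$ and add the covariance back in rank-one pieces. Within each block, each piece is first made orthogonal to the current vector, so that squared norms add exactly. This removes only one direction per block, which is why the loss involves only operator norms. Orthogonal increments have been used to control norms in discrepancy theory [20] and in spherical spin glasses [21].

**Algorithm 2.** The input is $\mu$ and a decomposition $\Sigma=\sum_tv_tv_t^T$ with all $v_t\neq0$. Set $x=\mu$, and repeat the following steps until every $v_t$ has been used.

1. Let $P$ be the block diagonal matrix whose $i$-th block is the orthogonal projection onto the span of $x_i$. Put $\Pi=I-P$ and $D=C-\Pi C\Pi$.
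2. Choose an unused $v_t$ that minimizes $v_t^TDv_t/\|v_t\|^2$.
3. Replace $x$ by whichever of $x\pm\Pi v_t$ has the larger objective.

**Proposition 2.** *The output satisfies $\|x_i\|^2\le\|\mu_i\|^2+\operatorname{tr}\Sigma_{ii}$ for every $i$, and*
$$x^TCx\ge\mu^TC\mu+\langle C,\Sigma\rangle-\Lambda\sqrt{8\|\Sigma\|\operatorname{tr}\Sigma}.$$

*Proof.* See Section 5.2.

### 3.4 Parallel Computation on Dense Graphs

Let $C$ be the NMC matrix again, with its blocks padded by zeros to size $K\times K$. For a sufficiently large absolute constant $c$, put
$$L=\lceil c/\epsilon\rceil,\qquad r=\lceil L^6\ln(2KL^2)\rceil,\qquad q=rL,\qquad \nu(v)=\frac{v}{\sqrt{\|v\|^2+L^{-2}}}.$$
The next algorithm solves a small subnetwork and converts its solution into smoothed ACE updates that any node can apply.

**Algorithm 3.**

1. *Sample and solve.* Draw independent uniform nodes $I_1,\dots,I_q$. Let $\tilde G$ be the network on $X_{I_1},\dots,X_{I_q}$ in which $\alpha$ and $\beta$ are adjacent when $\{I_\alpha,I_\beta\}\in E$. Its NMC matrix has blocks $\tilde C_{\alpha\beta}=C_{I_\alpha I_\beta}$. Using Theorem 1 with $\zeta=1/L$, maximize $U(\tilde a)=q^{-2}\tilde a^T\tilde C\tilde a$ over $\|\tilde a_\alpha\|\le1$ to within $1/L$.
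2. *Build update rules.* Split $\{1,\dots,q\}$ into consecutive groups $\mathcal G_1,\dots,\mathcal G_L$ of size $r$. For $k=1,\dots,L$, draw independent uniform positions $J_{k,1},\dots,J_{k,L^2}\in\{1,\dots,q\}$ and record the current vectors $u_{k,s}=\tilde a_{J_{k,s}}$. Define
$$f_k(i)=\nu\Big(L^{-2}\sum_{s=1}^{L^2}C_{i,I_{J_{k,s}}}u_{k,s}\Big),\qquad i\in V,$$
and overwrite $\tilde a_\alpha$ by $f_k(I_\alpha)$ for all $\alpha\in\mathcal G_k$.
3. *Broadcast.* Send the $L^3$ recorded vectors and their node labels to all nodes. Node $i$ computes $a_i=L^{-1}\sum_kf_k(i)$ and applies the independent conversion of Lemma 1.

**Theorem 3.** *Let $0<\epsilon\le1$, so that $q=O(\epsilon^{-7}\log(K/\epsilon))$.*

*(a) The subnetwork satisfies $\mathbb E\,\big|\rho_{\tilde G}/q^2-\rho_G/n^2\big|\le\epsilon$.*

*(b) Algorithm 3 returns admissible transformations with expected objective at least $\rho_G-\epsilon n^2$.*

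*(c) Steps 1 and 2 use $2^{O(1/\epsilon^2)}\mathrm{polylog}\,K$ conditional expectations, and each node uses $O(\epsilon^{-3})$ in Step 3. For the empirical distribution of $m$ samples, the total time is*
$$O(nm/\epsilon^3)+2^{O(1/\epsilon^2)}\,m\,\mathrm{polylog}\,m.$$

*Proof.* See Section 5.5.

The group-by-group replacement in Step 2 comes from Goldreich, Goldwasser and Ron [12], and the Boolean case of (a) is known [12], [13]. A union bound over nets of the spheres would require a number of nodes at least linear in $K$. We reach $\log K$ by expressing the value of each edge through three bounded matrix forms and applying matrix concentration.

## 4 Properties of the Approximation

### 4.1 Optimality

The Gap Exponential Time Hypothesis (Gap-ETH) [22], [23] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $c_0,\gamma_0>0$, no randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates a $\gamma_0$ fraction of the clauses.

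**Theorem 4.** *Under Gap-ETH there is an absolute constant $c>0$ such that no algorithm estimates $\rho_G$ to within $\epsilon|E|$ in time $2^{cn/(d\epsilon^2)}\mathrm{poly}(n,K)$. This holds in each of the following settings.*

*(a) The graph is complete, and $\epsilon$ is part of the input.*

*(b) The numbers $\epsilon\in(0,c]$ and $\tau\in[0,1)$ are fixed, the average degree is $\Theta_\epsilon(n^\tau)$, and $K=O(\epsilon^{-2})$.*

*Proof.* See Section 5.6.

The reduction encodes $M$ clauses at accuracy $M^{-1/2}$, the scale that Karnin et al. [24] used for the furthest hyperplane problem.

An additive error is also unavoidable. Given any nonempty edge set $F$, consider the law $2^{-n}\big(1-|F|^{-1}\sum_{\{i,j\}\in F}x_ix_j\big)$ on $\{\pm1\}^n$. Its NMC on the complete graph is $2\,\mathrm{maxcut}(F)/|F|-1$. Arbitrarily small relative error is therefore NP-hard [25].

**Proposition 3.** *For every power of two $K\ge16$, there is a complete network with alphabets of size at most $K$ for which $\rho_G/n^2\le1/4$, while every set of $q$ distinct nodes with $3\le q<\log_2K$ has NMC at least $q^2/3$.*

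*Proof.* See Section 5.7.

Thus the factor $\log K$ in Theorem 3(a) is necessary.

### 4.2 Sample NMC

Let $\mathcal R(\phi)$ be the sum over edges of the Pearson correlations of the transformed variables, where a correlation with a constant counts as zero. By Lemma 1, $\rho_G=\max_\phi\mathcal R(\phi)$. Let $\mathcal R^{(m)}$ be the same sum under the empirical distribution of $m$ independent samples, and let $p_{\min}=\min_{i,x}p_i(x)$. The following is a standard consequence of matrix concentration.

**Proposition 4.**
$$\mathbb E\sup_\phi|\mathcal R^{(m)}(\phi)-\mathcal R(\phi)|=O\bigg(|E|\sqrt{\frac{\log K}{p_{\min}\,m}}\bigg).$$

*Proof.* See Section 5.8.

Hence $m=O(\epsilon^{-2}p_{\min}^{-1}\log K)$ samples suffice for Algorithm 3 to reach an expected population value of at least $\rho_G-2\epsilon n^2$. This sample size does not depend on $n$, whereas the bound in [3] grows as $K^{2n}$.

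## 5 Proofs

### 5.1 Proof of Proposition 1

**Number of calls.** The number of $u\in\mathbb Z^k$ with $\|u\|_1\le3k/2$ is at most
$$2^{3k/2}\sum_{u\in\mathbb Z^k}2^{-\|u\|_1}=2^{3k/2}3^k\le9^k.$$
By induction, a call with budget $b$ accounts for at most
$$1+\sum_{k=1}^b9^k18^{b-k}=1+18^b-9^b\le18^b$$
calls, including itself.

**Any output has the stated properties.** On the unit ball, $|g_0|\le2$ and $\sum_{i\ge1}g_i^2\le2$, so $\|g\|\le3$. Also $\|x^{(t)}-z\|\le3$. Thus $\|\Gamma_t\|\le H$, where pairs carry the Euclidean norm of all their entries.

Let $\omega_t$ be the value of $(Y,y)$ at the start of round $t$, and put $\alpha=\delta/H^2$. For any $\omega\in\mathcal D$, projection onto $\mathcal D$ does not increase the distance to $\omega$. Hence
$$\|\omega_{t+1}-\omega\|^2\le\|\omega_t-\omega\|^2-2\alpha\langle\omega-\omega_t,\Gamma_t\rangle+\alpha^2H^2.$$
Summing, and using $\omega_1=0$ and $\|\omega\|^2\le2$, gives
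$$\frac1T\sum_t\langle\omega-\omega_t,\Gamma_t\rangle\le\frac1{\alpha T}+\frac{\alpha H^2}2\le\delta.$$
If Step 3 is reached, then $\langle\omega_t,\Gamma_t\rangle=f(x^{(t)})\le2\delta$ in every round. Therefore $T^{-1}\sum_t\langle\omega,\Gamma_t\rangle\le3\delta$ for all $\omega\in\mathcal D$.

Taking $\omega=(ee^T,0)$ for a unit vector $e$ gives $\mathbb E\langle e,x-z\rangle^2\le3\delta$, so $\mathrm{Cov}(x)\preceq3\delta I$. Taking $Y=0$ and $y$ a coordinate vector gives $\mathbb Eg_k\le3\delta/\kappa=\eta$.

**There is an output.** Since $\theta\le\mathrm{opt}$, some $x^*$ satisfies $g(x^*)\le0$, and then $\|x^*\|\le1$. Say that a call $(z,b)$ is *good* if
$$\|x^*-z\|\le1\quad\text{and}\quad\|x^*-z\|^2<\tfrac34\delta(b+1).$$
The first call is good, and a good call does not return in Step 1. We show that a good call which reaches Step 4 has a good child. Since budgets strictly decrease, this forces an output.

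Put $w=x^*-z$. In Step 4, the minimum of $f$ over the ball exceeds $\delta$. Because $y\ge0$ and $g(x^*)\le0$,
$$w^TYw\ge f(x^*)>\delta\ge\delta\operatorname{tr}Y.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Y$, with $\lambda_{N+1}=0$, and let $w^{[k]}=(\langle w,e_l\rangle)_{l\le k}$. Summation by parts gives
$$0<w^TYw-\delta\operatorname{tr}Y=\sum_{k\le\operatorname{rank}Y}(\lambda_k-\lambda_{k+1})\big(\|w^{[k]}\|^2-\delta k\big).$$
So $s:=\|w^{[k]}\|>\sqrt{\delta k}$ for some $k\le\operatorname{rank}Y$.

Let $u$ be an integer point nearest to $\sqrt k\,w^{[k]}/s$. It lies within $\sqrt k/2$ of that vector. Hence $\|u\|_1\le\sqrt k\|u\|\le3k/2$, and
$$\|w^{[k]}-\sqrt\delta\,u\|\le(s-\sqrt{\delta k})+\tfrac12\sqrt{\delta k}.$$
For $z'=z+\sqrt\delta\sum_{l\le k}u_le_l$, it follows that
$$\|x^*-z\|^2-\|x^*-z'\|^2\ge s^2-\big(s-\tfrac12\sqrt{\delta k}\big)^2\ge\tfrac34\delta k.$$
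Thus $0\le\|x^*-z'\|^2<\frac34\delta(b-k+1)$. This forces $k\le b$, so $(z',b-k)$ is a child, and it is good. ∎

### 5.2 Proof of Proposition 2

The $i$-th block of $\Pi v_t$ is orthogonal to $x_i$ and has norm at most $\|(v_t)_i\|$. Each step therefore increases $\|x_i\|^2$ by at most $\|(v_t)_i\|^2$. These increments sum to $\operatorname{tr}\Sigma_{ii}$, which proves the first claim.

Consider one step. Each diagonal block $P_j$ of $P$ is a projection of rank at most one, so
$$\|CP\|_F^2=\sum_{i,j}\|C_{ij}P_j\|_F^2\le\sum_{i,j}\|C_{ij}\|^2\le\Lambda^2.$$
We have $D=PC+\Pi CP$. The two summands are orthogonal in the Frobenius inner product because $P\Pi=0$. Hence
$$\|D\|_F\le\sqrt2\,\Lambda.\tag{3}$$

Let $\Sigma'$ be the sum of $v_tv_t^T$ over the unused vectors, and let $s=\operatorname{tr}\Sigma'$. Since $0\preceq\Sigma'\preceq\Sigma$, we have $\|\Sigma'\|_F^2\le\|\Sigma\|s$. By (3),
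$$\sum_{t\text{ unused}}v_t^TDv_t=\langle D,\Sigma'\rangle\le\Lambda\sqrt{2\|\Sigma\|s}.$$
The squared norms of the unused vectors sum to $s$. So the chosen vector $v$ satisfies, with $s'=s-\|v\|^2$,
$$v^TDv\le\Lambda\sqrt{2\|\Sigma\|}\,\frac{s-s'}{\sqrt s}\le\Lambda\sqrt{8\|\Sigma\|}\,\big(\sqrt s-\sqrt{s'}\big).\tag{4}$$

Averaged over the two signs, the objective changes by $v^T\Pi C\Pi v=v^TCv-v^TDv$. The better sign achieves at least this. Over all steps, the terms $v^TCv$ sum to $\langle C,\Sigma\rangle$, and the right side of (4) telescopes to $\Lambda\sqrt{8\|\Sigma\|\operatorname{tr}\Sigma}$. ∎

### 5.3 Proof of Theorem 1

Step 2 of Algorithm 1 solves a trust-region problem. We include the known reduction of this problem to an eigenvector computation (see, e.g., [26]).

**Lemma 2.** *Let $f(x)=x^TAx+2h^Tx$, with $A$ symmetric and $\|A\|,\|h\|\le B$, and let $0<\gamma\le B$. A point that minimizes $f$ over the unit ball to within $5\gamma$ can be found deterministically in time $\mathrm{poly}(N,B/\gamma)$. With probability at least $1-\zeta$, one can be found using $\mathrm{poly}(B/\gamma)\log(2N/\zeta)$ products with $A$ and vector operations.*

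*Proof.* Find a unit vector $v$ with $v^TAv\le\lambda_{\min}(A)+\gamma$. An eigendecomposition does this. So does the power method on $BI-A$ from a random start, with probability $1-\zeta$ after $O((B/\gamma)\log(2N/\zeta))$ iterations [27].

Put $\lambda=\min(v^TAv-\gamma,0)$. The function $\bar f(x)=f(x)+\lambda(1-\|x\|^2)$ is convex, and $\bar f\le f$ on the ball. Projected gradient descent finds a $\gamma$-minimizer $x$ of $\bar f$ in $O(B^2/\gamma^2)$ steps. If $\lambda=0$, return $x$.

Otherwise, the line $x+sv$ meets the unit sphere at parameters $s_-\le0\le s_+$ with $|s_\pm|\le2$. Along this line, the coefficient of $s^2$ in $\bar f$ is $\gamma$. Return an endpoint at which the term linear in $s$ is nonpositive. There $f=\bar f\le\bar f(x)+4\gamma\le\min f+5\gamma$. ∎

Scale so that $\Lambda=1$, and set $\delta=\epsilon^2/384$ and $\eta=\epsilon^2/(64n)$. Run Algorithm 1 for every multiple $\theta$ of $\epsilon/4$ in $[0,1]$. Round each output by Algorithm 2, using the nonzero vectors among $v_t=(x^{(t)}-\mu)/\sqrt T$. Then shrink each block that is too long to length $\sqrt{\pi_i}$. Return the best of these feasible points and $0$.

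Since $0\le\mathrm{opt}\le1$, one target satisfies $\mathrm{opt}-\epsilon/4\le\theta\le\mathrm{opt}$. For this target, Proposition 1 gives a mixture with $\|\Sigma\|\le3\delta$ and $\|\mu\|^2+\operatorname{tr}\Sigma\le1$. By Proposition 2, the rounded point satisfies
$$\|x\|\le1,\qquad\|x_i\|^2\le\pi_i+\eta,\qquad x^TCx\ge\theta-\eta-\sqrt{24\delta}.$$
Shrinking moves each block by at most $\sqrt\eta$, so it changes the objective by at most $2\sqrt{n\eta}=\epsilon/4$. Since $\sqrt{24\delta}=\epsilon/4$ and $\eta\le\epsilon/4$, the total loss is at most $\epsilon$.

There are $2^{O(1/\epsilon^2)}$ calls, each with $T=\mathrm{poly}(n/\epsilon)$ rounds. Lemma 2 applies with $B=2+\kappa$ and $\gamma=\delta/5$. The projection onto $\mathcal D$ replaces each eigenvalue $\lambda$ of the updated matrix by $\max(\lambda-\lambda_0,0)$ for some $\lambda_0\ge0$. Thus $Y$ has rank at most $T$, and it can be stored, applied and diagonalized in $N\,\mathrm{poly}(T)$ operations. Algorithm 2 needs $O(T^2)$ products with $C$. For the randomized version, take a union bound over all uses of Lemma 2. ∎

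### 5.4 Proof of Theorem 2

Apply Theorem 1 to the NMC matrix, with $x=a/\sqrt n$, $\pi_i=1/n$, $\Lambda=\sqrt{nd}$ and accuracy $\epsilon\sqrt{d/n}$. The loss in $\frac12a^TCa=\frac n2x^TCx$ is at most $\epsilon nd/2=\epsilon|E|$. Lemma 1 then gives the first statement.

For the second, let $d_i$ be the degrees and let $W_{ij}=\mathbf 1\{\{i,j\}\in E\}/\sqrt{d_id_j}$. Put $\pi_i=d_i/(2|E|)$ and $x_i=\sqrt{\pi_i}\,a_i$. Then
$$\frac{a^TCa}{2|E|}=\langle W,\Omega\rangle,\qquad\Omega_{ij}=x_i^TS_{ij}x_j.$$
The matrix $\Omega$ is the covariance matrix of $(\sqrt{\pi_i}\phi_i)_i$. It is therefore positive semidefinite with trace at most one.

Let $W'$ be the part of $W$ on the eigenvalues with $|\lambda|>\epsilon/3$. Then $|\langle W-W',\Omega\rangle|\le\epsilon/3$ for every feasible $x$. Apply Theorem 1 to the blocks $W'_{ij}S_{ij}$, with $\Lambda=\|W'\|_F=\sqrt R\ge1$ and accuracy $\epsilon/(3\sqrt R)$. The total loss per edge is at most $\epsilon$, and Lemma 1 applies again. ∎

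### 5.5 Proof of Theorem 3

We use the following inequality [28, Theorem 4.1.1]. If $M_1,\dots,M_r$ are $D\times D$ matrices of norm at most one, and $\gamma_1,\dots,\gamma_r$ are independent standard Gaussians, then
$$\mathbb E\Big\|\sum_s\gamma_sM_s\Big\|\le\sqrt{2r\ln(2D)}.\tag{5}$$

Write $v=2\rho_G/n^2$ and $\tilde v=2\rho_{\tilde G}/q^2=\max U$. Let $\tilde a^{(0)}$ be the output of Step 1, and let $\tilde a^{(k)}$ be the vector after round $k$ of Step 2. Step 1 applies Theorem 1 with $\pi_\alpha=1/q$, $\Lambda=q$ and accuracy $1/L$. Since $|U|\le1$ on feasible points, allowing for failure gives
$$\mathbb EU(\tilde a^{(0)})\ge\mathbb E\tilde v-3/L.\tag{6}$$

**Claim 1:** *There is a random variable $Z\le\tilde v$ with $\mathbb E|Z-v|=O(q^{-1/2})$.*

Let $a^*$ be optimal for $C$, and put $Z=U\big((a^*_{I_\alpha})_\alpha\big)$. The diagonal blocks vanish, so $\mathbb EZ=(1-1/q)v$. Changing one sampled node changes $Z$ by at most $4/q$. The Efron–Stein inequality gives $\mathrm{Var}\,Z=O(1/q)$, which proves the claim.

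**Claim 2:** $\mathbb EU(\tilde a^{(L)})\ge\mathbb EU(\tilde a^{(0)})-10/L$.

Condition on everything before round $k$. For $\alpha\in\mathcal G_k$, put $h_\alpha=q^{-1}\sum_\beta\tilde C_{\alpha\beta}\tilde a^{(k-1)}_\beta$. The new vector at $\alpha$ is $\nu(\hat h_\alpha)$, where $\hat h_\alpha$ is an average of $L^2$ independent vectors with mean $h_\alpha$ and norm at most one. Thus $\mathbb E\|\hat h_\alpha-h_\alpha\|\le1/L$.

Let $\Delta=\tilde a^{(k)}-\tilde a^{(k-1)}$. Since $\langle\nu(h),h\rangle\ge\|h\|-1/L$ for every $h$, and $\|\Delta_\alpha\|\le2$,
$$\langle\Delta_\alpha,h_\alpha\rangle\ge-1/L-2\|\hat h_\alpha-h_\alpha\|.$$
Moreover,
$$U(\tilde a^{(k)})-U(\tilde a^{(k-1)})=\frac2q\sum_{\alpha\in\mathcal G_k}\langle\Delta_\alpha,h_\alpha\rangle+U(\Delta),\qquad|U(\Delta)|\le\frac4{L^2}.$$
The expected loss in one round is therefore at most $10/L^2$. Summing over the rounds proves the claim.

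**Claim 3:** *The vector $a$ of Step 3 satisfies $\mathbb E[n^{-2}a^TCa]\ge\mathbb EU(\tilde a^{(L)})-O(1/L)$.*

The difference $U(\tilde a^{(L)})-n^{-2}a^TCa$ is the average, over the $L^2$ pairs $(k,k')$, of
$$\frac1{r^2}\sum_{\alpha\in\mathcal G_k,\,\beta\in\mathcal G_{k'}}F(I_\alpha,I_\beta)-\frac1{n^2}\sum_{i,j}F(i,j),\qquad F(i,j)=f_k(i)^TC_{ij}f_{k'}(j).\tag{7}$$
Since $|F|\le1$, the pairs with $k=k'$ contribute at most $2/L$.

Fix $k\ne k'$. Condition on all positions $J_{\cdot,\cdot}$ and on the nodes at these positions. The remaining $I_\alpha$ are still independent and uniform. Write $f_k(i)=\nu(B_iw)$, where
$$B_i=L^{-1}\big[C_{i,I_{J_{k,1}}},\dots,C_{i,I_{J_{k,L^2}}}\big],\qquad w=L^{-1}(u_{k,s})_s\in\mathbb R^{KL^2}.$$
Write $f_{k'}(j)=\nu(B'_jw')$ in the same way. The matrices $B_i$ and $B'_j$ are now fixed and have norm at most one. The vectors $w,w'$ depend on the whole sample, but they lie in the unit ball. We therefore bound the supremum of (7) over all $w,w'$ in that ball, and we write $F=F_{w,w'}$.

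Keeping $B_i$ and $B'_j$ fixed, replace the at most $L^3$ conditioned nodes in the first sum of (7) by fresh uniform nodes. This changes (7) by at most $2L^3/r=O(1/L)$, uniformly in $w,w'$. Next, split $\mathcal G_k\times\mathcal G_{k'}$ into $r$ perfect matchings. Each matching gives $r$ independent uniform pairs of nodes. By convexity of the supremum, it suffices to bound
$$\Xi=\mathbb E\sup_{w,w'}\Big[\frac1r\sum_{s=1}^rF_{w,w'}(i_s,j_s)-\mathbb EF_{w,w'}\Big]$$
for independent uniform pairs $(i_s,j_s)$. Gaussian symmetrization gives
$$\Xi\le\frac{\sqrt{2\pi}}r\,\mathbb E\sup_{w,w'}\sum_s\gamma_sF_{w,w'}(i_s,j_s).$$

Now $F_{w,w'}(i,j)=\Phi(\xi_1,\xi_2,\xi_3)$, where
$$\xi_1=w^TB_i^TC_{ij}B'_jw',\qquad\xi_2=w^TB_i^TB_iw,\qquad\xi_3=w'^TB_j'^TB_j'w',$$
$$\Phi(\xi)=\frac{\xi_1}{\sqrt{(\xi_2+L^{-2})(\xi_3+L^{-2})}}.$$
The triple $\xi$ lies in the convex cone $\{\xi_2,\xi_3\ge0,\ \xi_1^2\le\xi_2\xi_3\}$. On this cone $|\Phi|\le1$, and each partial derivative of $\Phi$ is at most $L^2$ in absolute value. So $\Phi$ is $2L^2$-Lipschitz there.

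Condition on the pairs and apply the Sudakov–Fernique inequality, with independent standard Gaussians $\gamma_{s,l}$:
$$\mathbb E\sup_{w,w'}\sum_s\gamma_sF_{w,w'}(i_s,j_s)\le2L^2\sum_{l=1}^3\mathbb E\sup_{w,w'}\sum_s\gamma_{s,l}\,\xi_l(i_s,j_s).$$
Each $\xi_l$ is a bilinear or quadratic form whose matrix has norm at most one. By (5), the right side is at most $6L^2\sqrt{2r\ln(2KL^2)}$. The choice of $r$ gives $\Xi=O(1/L)$, which proves the claim.

**Conclusion.** The vector $a$ is feasible. Combining (6) with the three claims,
$$v\ge\mathbb E[n^{-2}a^TCa]\ge\mathbb E\tilde v-O(1/L)\ge v-O(1/L).$$
With Lemma 1, this proves (b). It also gives $\mathbb E(\tilde v-Z)=O(1/L)$. Part (a) follows because $|\tilde v-v|\le(\tilde v-Z)+|Z-v|$.

For (c), a product with $\tilde C$ takes at most $q^2$ conditional expectations. Step 1 uses $2^{O(L^2)}\mathrm{poly}(q)\log K$ such products. Step 2 uses $qL^2$ conditional expectations, and each node uses $L^3$. For an empirical distribution, each costs $O(m)$, and $K\le m$. ∎

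### 5.6 Proof of Theorem 4

We start from not-all-equal (NAE) formulas with three literals per clause. Standard linear-size reductions convert the formulas of Gap-ETH to this form: add one common variable to all clauses, split each clause in two, and apply expander replacement [29]. Hence there are constants $c_1,\gamma,\Delta>0$ for which the following task cannot be done in time $O(2^{c_1M})$. Given an NAE formula with $M$ clauses and $N\le3M$ variables, each occurring at most $\Delta$ times, decide whether it is satisfiable or whether at most $(1-\gamma)M$ clauses can be satisfied.

**The random variables.** Each clause has three pairs of literals. For a pair $e=(\ell,\ell')$, define integers $w_{v,e}$ by
$$\ell(s)-\ell'(s)=\sum_vw_{v,e}s_v,\qquad s\in\{\pm1\}^N.$$
Then $\sum_e|w_{v,e}|\le2\Delta$. The squares of the three differences in a clause sum to $8$ if the clause is satisfied, and to $0$ otherwise.

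Divide the clauses into groups of size $h$. For each group $k$, let $Z_k$ be uniform on $\mathbb F_2^t$, where $3h<2^t\le6h$, independently across groups. Assign distinct nontrivial characters $\chi_e$ of $Z_k$ to the $3h$ pairs in that group. All the $\chi_e$ are centered and orthonormal.

Given $Z=(Z_k)_k$, let $B_1,\dots,B_N$ be independent signs with
$$\mathbb E[B_v\mid Z]=\frac1{2\Delta}\sum_ew_{v,e}\chi_e\in[-1,1].$$
All pairwise distributions can be computed in polynomial time. Each $B_v$ is unbiased, so its admissible functions are $\pm B_v$.

Put $T_s=\sum_vs_vB_v$, and let $\mathrm{sat}_k(s)$ count the clauses of group $k$ that $s$ satisfies. By orthonormality,
$$\big\|\mathbb E[T_s\mid Z_k]\big\|_{L^2}=\sqrt{2\,\mathrm{sat}_k(s)}\,/\Delta.\tag{8}$$

**Part (a).** Take $h=M$, so that there is one group. Form the complete graph on $B_1,\dots,B_N$ and $M$ identical copies of $Z$. Then $n\le4M$, $K\le6M$, and $n+2\rho_G=\max\mathbb E(\sum_i\phi_i)^2$.

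For fixed $s$, the copies of $Z$ contribute a centered function of $Z$ with norm at most $M$. The best choice has norm $M$ and is parallel to $\mathbb E[T_s\mid Z]$. Also, conditional independence and (8) give $\mathbb ET_s^2\le2M+N\le5M$. Therefore
$$\rho_G=\tfrac12M^2+\frac M\Delta\sqrt{2\max_s\mathrm{sat}_1(s)}+O(M).$$
The two cases differ by $\Omega(M^{3/2})$, while $|E|\le8M^2$. They are thus distinguished at accuracy $\epsilon=c_2/\sqrt M$ for a constant $c_2>0$. At this accuracy, $n/(d\epsilon^2)=O(M)$.

**Part (b).** Take $h=\lfloor c_3^2/\epsilon^2\rfloor$ for a small constant $c_3$. We may assume that $h$ divides $M$, after adding fewer than $h$ satisfiable clauses on new variables and halving $\gamma$. Use $h$ identical copies of each $Z_k$, and join them to the $B_v$ whose variables occur in group $k$. Then
$$M\le n\le4M,\qquad 3hM/\Delta\le|E|\le3hM.$$
If $v$ does not occur in group $k$, then $\mathbb E[B_v\mid Z_k]=0$. So (8) gives
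$$\rho_G=\frac h\Delta\max_s\sum_k\sqrt{2\,\mathrm{sat}_k(s)}.$$
This equals $M\sqrt{2h}/\Delta$ in the satisfiable case. In the other case, concavity bounds it by $\sqrt{1-\gamma}$ times that value. For small $c_3$, the gap exceeds $2\epsilon|E|$. Again $n/(d\epsilon^2)=O(M/(h\epsilon^2))=O(M)$, with a constant independent of $\epsilon$.

Finally, replace every node by $b=\lceil M^{\tau/(1-\tau)}\rceil$ identical copies, and every edge by a complete bipartite graph. This multiplies $|E|$ by $b^2$. It also multiplies $\rho_G$ by $b^2$, as one sees by averaging the functions over the copies and applying Lemma 1. The ratio $n/d$ is unchanged, the size remains polynomial in $M$, and now $d=\Theta_\epsilon(n^\tau)$.

In both parts, a sufficiently small $c$ would decide the formula in time $O(2^{c_1M})$, which is a contradiction. ∎

### 5.7 Proof of Proposition 3

Let $K=2^t$, let $Z$ be uniform on $\mathbb F_2^t$, and take $V=\mathbb F_2^t$. Let $X_i$ be the coset $Z+\{0,i\}$. Its centered functions are spanned by the characters $\chi_\omega(Z)$ with $\omega\ne0$ and $\omega\cdot i=0$.

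Each nonzero $\omega$ is orthogonal to exactly $n/2$ nodes. For admissible functions, applying Cauchy–Schwarz to each Fourier coefficient gives
$$\mathbb E\Big(\sum_i\phi_i\Big)^2=\sum_{\omega\ne0}\Big(\sum_i\hat\phi_i(\omega)\Big)^2\le\frac n2\sum_{i,\omega}\hat\phi_i(\omega)^2=\frac{n^2}2.$$
Hence $\rho_G\le n^2/4$.

On the other hand, any $q<t$ nodes are orthogonal to a common nonzero $\omega$. They can all use $\chi_\omega$, so their NMC is $\binom q2$. This is at least $q^2/3$ for $q\ge3$. ∎

### 5.8 Proof of Proposition 4

We may assume $m\ge p_{\min}^{-1}\log K$, since the claim is trivial otherwise. Let $\psi_i$ be the coordinate vector of the symbol $X_i$, divided by $\sqrt{p_i(X_i)}$. Then $Q_{ij}=\mathbb E\psi_i\psi_j^T$. Let $\hat Q_{ij}$ be the corresponding sample average.

For $A=\psi_i\psi_j^T$, each of $\|A\|$, $\|\mathbb EAA^T\|$ and $\|\mathbb EA^TA\|$ is at most $1/p_{\min}$. The matrix Bernstein inequality [28, Corollary 6.2.1] gives
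$$\mathbb E\|\hat Q_{ij}-Q_{ij}\|\le\sqrt{\frac{2\ln(2K)}{p_{\min}m}}+\frac{2\ln(2K)}{3p_{\min}m}.$$

Fix an edge $\{i,j\}$, and let $\xi$ be the largest of these deviations for the index pairs $ii$, $ij$ and $jj$. If $\phi_i$ or $\phi_j$ is constant, both correlations are zero. Otherwise we may take both functions to be admissible. Their empirical means, second moments and cross moment are then within $\xi$ of the true values.

So the two correlations differ by $O(\xi)$ when $\xi\le1/4$, and by at most $2\le8\xi$ otherwise. This bound is uniform in $\phi$. Summing over edges and taking expectations completes the proof. ∎

## 6 Discussion and Conclusion

### 6.1 Other Objective Functions

Theorem 1 uses only the block structure of $C$. It therefore allows signed edge weights. It also covers continuous variables whose transformations lie in given finite-dimensional spaces, such as splines or kernel features, and in particular the sum-of-correlations form of multiset canonical correlation analysis [5], [7]. The linear term in the regularized NMC of [3] can be absorbed by adding one block of dimension one. The absolute NMC of [3] is not a quadratic objective, and our results do not cover it.

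### 6.2 Conclusion

The exponential part of the cost of approximating NMC is governed by the density of the graph and the accuracy, and not by the alphabets. Under Gap-ETH, its worst-case exponent has order $n/(d\epsilon^2)$. On dense graphs, the nonconvex part of the computation can be confined to a subnetwork of logarithmic size, after which each node needs only a bounded number of conditional expectations.

The constant in our exponent is large, and we do not claim that the algorithms are practical as stated. We have also not optimized the factor $\epsilon^{-7}$ in the subnetwork size. It remains open whether sparse families of unbounded degree, such as planar graphs, admit an approximation scheme polynomial in the alphabet size.

## References

[1] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.* 10, 1959.

[2] L. Breiman and J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *J. Amer. Statist. Assoc.* 80, 1985.

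[3] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis and M. Médard, "Network maximal correlation," arXiv:1606.04789.

[4] H. Hotelling, "Relations between two sets of variates," *Biometrika* 28, 1936.

[5] P. Horst, "Relations among m sets of measures," *Psychometrika* 26, 1961.

[6] M. T. Chu and J. L. Watterson, "On a multivariate eigenvalue problem, Part I," *SIAM J. Sci. Comput.* 14, 1993.

[7] J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes, "A comparison of relaxations of multiset canonical correlation analysis and applications," arXiv:1302.0974.

[8] A. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.* 10, 1993.

[9] D. Grigoriev and D. Pasechnik, "Polynomial-time computing over quadratic maps I," *Comput. Complexity* 14, 2005.

[10] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.* 58, 1999.

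[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 1999.

[12] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM* 45, 1998.

[13] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.* 67, 2003.

[14] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: go greedy," *SODA*, 2008.

[15] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[16] W. Gay, F. G. Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu, "PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax," arXiv:2609.11854.

[17] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields* 176, 2020.

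[18] B. Barak, P. Kothari and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," *STOC*, 2017.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[20] N. Bansal, D. Dadush and S. Garg, "An algorithm for Komlós conjecture matching Banaszczyk's bound," *FOCS*, 2016.

[21] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.* 74, 2021.

[22] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[23] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

[24] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358.

[25] J. Håstad, "Some optimal inapproximability results," *J. ACM* 48, 2001.

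[26] N. Ho-Nguyen and F. Kılınç-Karzan, "A second-order cone based approach for solving the trust-region subproblem and its variants," *SIAM J. Optim.* 27, 2017.

[27] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.* 13, 1992.

[28] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.* 8, 2015.

[29] C. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.* 43, 1991.
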